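\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ovs}{\overline{\sigma}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Spherical Slices beyond Gaussian Integrability]
{Limiting Means for Spherical Slices\\ beyond Gaussian Integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a function of $k$ variables that is integrable against some Gaussian weight. We show that its means over slices of high dimensional spheres converge for all affine subspaces of finite codimension at least $k$ in general position exactly when its Gaussian integrals continue analytically, with locally uniform bounds, to a region bounded by Szeg\H{o}'s curve. We also construct nonzero entire functions, in Gaussian $L^p$ for every $p<1$, whose means tend to zero for every closed affine subspace of codimension less than $k$. The restrictions on $p$ and on the codimension in this example are both sharp.
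\end{abstract}

\maketitle

\section{Introduction}

In this paper we examine how far the limit theorem of Peterson and Sengupta \cite{PS2} extends once Gaussian integrability is given up. Their theorem says that the means of $\phi(x_1,\ldots,x_k)$ over the slices of $S^{N-1}(\sqrt N)$ by a transversal affine subspace converge to a Gaussian integral, provided $\phi$ is in $L^p$ of that Gaussian for some $p>1$. We prove three things.

First, we find the exact range of convergence for \emph{oblique} subspaces, those of finite codimension at least $k$ that are in general position. For $\phi$ integrable against some Gaussian weight, the means converge for all of these if and only if the Gaussian integrals of $\phi$, as functions of an inverse variance $\lambda$, continue analytically and with locally uniform bounds to
\begin{equation}\label{E:Omega}
\Omega=\{\lambda\in\C:\ \re\lambda>1,\ |\lambda e^{1-\lambda}|<1\}
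\end{equation}
(Theorem \ref{T:main}). For instance, when $a>1$ the means of $e^{a|x|^2/2}\cos(\nu|x|^2/2)$ converge for every transversal subspace if $a^2+\nu^2>e^{2(a-1)}$, and are unbounded for some such subspace if $a^2+\nu^2<e^{2(a-1)}$.

Second, below $L^1$ the limits can exist and yet fail to determine $\phi$. There are nonzero entire functions, in Gaussian $L^p$ for all $p<1$, whose means tend to $0$ for \emph{every} closed affine subspace of codimension less than $k$ (Theorem \ref{T:null}). The limits in codimension $m\ge1$ determine continuous functions in Gaussian $L^p$ exactly when $p\ge1$ or $m\ge k$ (Theorem \ref{T:unique}).

Third, already for a function of two variables in weak $L^1$, the limit can depend on more than the limiting Gaussian measure on $\R^2$ (Section \ref{ss:example}).

\subsection{Notation, Definitions, and Background}

Fix $k\ge1$. We view $\R^N$ inside $l^2$ and write $P:l^2\to\R^k$ for the projection on the first $k$ coordinates. Let
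$$A=Q^{-1}(w^0),\qquad V=\ker Q,$$
where $Q:l^2\to\R^m$ is a continuous linear surjection. Put $A_N=A\cap\R^N$ and $V_N=V\cap\R^N$, and let $z$ and $z_N$ be the points of least norm in $A$ and $A_N$. The objects of study are the means
$$\M_N^A\phi=\int_{A_N\cap S^{N-1}(\sqrt N)}\phi\circ P\,d\ovs ,$$
where $\ovs$ is normalized surface measure. They are considered only for large $N$.

With $\Pi$ denoting orthogonal projection, set
$$b_A=Pz,\quad C_A=P\Pi_VP^*,\qquad b_N=Pz_N,\quad C_N=P\Pi_{V_N}P^*.$$
If $Q_N=Q|_{\R^N}$ then $Q_NQ_N^*\to QQ^*$. The formulas $z_N=Q_N^*(Q_NQ_N^*)^{-1}w^0$ and $\Pi_{V_N}=I-Q_N^*(Q_NQ_N^*)^{-1}Q_N$ therefore give $z_N\to z$, $b_N\to b_A$ and $C_N\to C_A$.

We call $A$ \emph{transversal} if $PV=\R^k$, that is, $C_A>0$. This is the standing hypothesis of \cite{PS2}. We call $A$ \emph{oblique} if in addition $V\cap\R^k=\{0\}$, that is, $0<C_A<I$. An oblique subspace has $m\ge k$. We write $\gamma_{b,C}$ for the Gaussian measure on $\R^k$ with mean $b$ and covariance $C$, and $\gamma=\gamma_{0,I}$, $\mu_A=\gamma_{b_A,C_A}$. In a pair $(b,C)$ the matrix is always positive definite. The letter $B$ stands for constants whose value may change from line to line.

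Let $\phi$ be a locally integrable Borel function on $\R^k$. For $n\ge k+3$ define
\begin{equation}\label{E:Mn}
M_n(b,C)=\kappa_n\int_{\R^k}\phi(b+C^{1/2}y)\Bigl(1-\frac{|y|^2}{n}\Bigr)_+^{\frac{n-k-2}{2}}dy,
\end{equation}
where $\kappa_n=(\pi n)^{-k/2}\,\Gamma(\frac n2)/\Gamma(\frac{n-k}2)\to(2\pi)^{-k/2}$. The substitution $x=b+C^{1/2}y$ and dominated convergence show that each $M_n$ is continuous. In this notation the disintegration formula \cite[Theorem 3.3 and (3.82)]{PS1} reads, for transversal $A$,
\begin{equation}\label{E:disint}
\M_N^A\phi=M_{N-m}\Bigl(b_N,\ \frac{N-|z_N|^2}{N-m}\,C_N\Bigr).
\end{equation}
The parameters can be read off from a least squares problem:
\begin{equation}\label{E:qN}
q_N(x):=\min\{|\xi|^2:\xi\in A_N,\ P\xi=x\}=|z_N|^2+\la C_N^{-1}(x-b_N),x-b_N\ra .
\end{equation}
Thus, with constants $c_N$ tending to a positive limit,
\begin{equation}\label{E:disint2}
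\M_N^A\phi=c_N\int_{\R^k}\phi(x)\Bigl(1-\frac{q_N(x)}N\Bigr)_+^{\frac{N-m-k-2}2}dx .
\end{equation}

We say that $\phi$ is of \emph{Gaussian type} if $\int|\phi|e^{-c|x|^2}dx<\infty$ for some $c$. Then
\begin{equation}\label{E:F}
F_{b,C}(\lambda)=\Bigl(\frac{\lambda}{2\pi}\Bigr)^{k/2}\int_{\R^k}\phi(b+C^{1/2}y)\,e^{-\lambda|y|^2/2}\,dy
\end{equation}
is holomorphic for large $\re\lambda$, and equals $\int\phi\,d\gamma_{b,C/\lambda}$ for large real $\lambda$. Note that
\begin{equation}\label{E:scale}
F_{b,C}(\lambda)=F_{b,tC}(t\lambda)\qquad(t>0).
\end{equation}
We call $\phi$ \emph{continuable} at $(b_0,C_0)$ if this point has a neighborhood $U$ such that each $F_{b,C}$, $(b,C)\in U$, agrees for large real $\lambda$ with a holomorphic function on $\Omega$, and these functions are bounded on each compact subset of $\Omega$, uniformly over $U$. The continuations are again denoted $F_{b,C}$.

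The region $\Omega$ consists of the points $x+iy$ with $x>1$ and $y^2<e^{2(x-1)}-x^2$. Its intersection with any right half-plane is connected, and $t<e^{t-1}$ gives
\begin{equation}\label{E:dilate}
t\,\overline\Omega\subset\Omega\qquad\text{for }t>1 .
\end{equation}

\subsection{Related literature}

The limit theorem for bounded $\phi$ is due to Sengupta \cite{S} for hyperplanes and to Peterson and Sengupta \cite{PS1} in finite codimension. The limit is the Gaussian Radon transform of Holmes and Sengupta \cite{HS}. Besides \cite{PS2}, the closest works are those of Alam, who treated $L^p$ functions, $p>1$, on whole spheres \cite{A1} and removed transversality for bounded continuous functions \cite{A2}. For whole spheres the marginal density is at most a constant times the Gaussian density, which takes care of $L^1$; see \cite{DF,Da,DSW}. All these results concern absolutely convergent Gaussian integrals, and we know of no earlier treatment of slices without that assumption.

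The curve $|\lambda e^{1-\lambda}|=1$, whose unbounded branches form $\partial\Omega$, comes from Szeg\H{o}'s study of the exponential series \cite{Sz}. For $k=2$ and even $N$ the mean of $e^{c|x|^2/2}$ over the whole sphere is a normalized remainder of that series, so this special case of our threshold is classical. Theorem \ref{T:main} is analogous to the description of Borel summability by the Borel polygon \cite[Chapter VIII]{H}. The contour integral in Lemma \ref{L:saddle} is the familiar one from the spherical model \cite{BK}.

Nonzero functions with vanishing Euclidean Radon transform were found by Zalcman \cite{Z} and by Armitage and Goldstein \cite{AG}. Our construction borrows Runge's pole pushing, which Armitage \cite{Ar} used for that problem. Here it is a frequency that is pushed, and the approximation has to be uniform in the dimension $N$.

\section{Limiting Results}

We first record what we need from \cite{PS2}, and then characterize convergence.

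\subsection{Previous Results}

\begin{theorem}[Peterson and Sengupta \cite{PS2}]\label{T:PS}
If $A$ is transversal and $\phi\in L^p(\mu_A)$ for some $p>1$, then $\M_N^A\phi\to\int\phi\,d\mu_A$.
\end{theorem}

Their proof is by dominated convergence and rests on the inequality
\begin{equation}\label{E:PSbound}
(1-y/N)_+^{(N-m-k-2)/2}\le e^{(k+m+2)/2}e^{-y/2}\qquad(y\ge0,\ N>m+k+2).
\end{equation}

\subsection{The Main Result}

\begin{theorem}\label{T:main}
Let $\phi$ be a locally integrable Borel function on $\R^k$.

\emph{(i)} Suppose that $A$ is transversal, and that $\phi$ is of Gaussian type and continuable at $(b_A,tC_A)$ for some $t>1$. Then
\begin{equation}\label{E:limit}
\lim_{N\to\infty}\M_N^A\phi=F_{b_A,tC_A}(t).
\end{equation}
By \eqref{E:scale}, this is the analytic continuation of $\int\phi\,d\gamma_{b_A,C_A/\lambda}$ to $\lambda=1$.

\emph{(ii)} The following are equivalent:
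\begin{itemize}
\item[(a)] $\limsup_N|\M_N^A\phi|<\infty$ for every oblique $A$ of codimension $k+1$;
\item[(b)] $\M_N^A\phi$ converges for every oblique $A$ of finite codimension.
\end{itemize}
When they hold, the limit in \emph{(b)} depends on $A$ only through $\mu_A$. If $\phi$ is of Gaussian type, they are also equivalent to:
\begin{itemize}
\item[(c)] $\phi$ is continuable at every $(b,C)$ with $0<C<I$.
\end{itemize}
\end{theorem}

Part (i) contains Theorem \ref{T:PS}. Indeed, let $\phi\in L^p(\mu_A)$ and $1<t<p$. By H\"older's inequality, the integral in \eqref{E:F} converges absolutely and is bounded on the whole half-plane $\re\lambda>1$, uniformly for $(b,C)$ near $(b_A,tC_A)$.

\begin{proof}
Let $\D$ be the set of pairs $(b,C)$ having a neighborhood on which the functions $M_n$, $n\ge k+3$, are uniformly bounded. We use Lemmas \ref{L:sum}, \ref{L:saddle} and \ref{L:realize}, proved below. By \eqref{E:disint} and Lemma \ref{L:sum}, if $A$ is transversal, $s>1$ and $(b_A,sC_A)\in\D$, then
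\begin{equation}\label{E:key}
\M_N^A\phi\to G_{b_A,sC_A}(s),
\end{equation}
where $G$ is the function in that lemma.

For (i), choose $1<s<t$. Lemma \ref{L:saddle} gives $(b_A,sC_A)\in\D$. The functions $G_{b_A,sC_A}(\lambda)$ and $F_{b_A,tC_A}(t\lambda/s)$ are holomorphic on $\Omega$ and agree for large real $\lambda$. They therefore agree at $\lambda=s$, and \eqref{E:key} is \eqref{E:limit}.

For (ii), it is clear that (b) implies (a), and (c) implies (b) by part (i). Assume (a) and let $0<C<I$. Choose $t>1$ with $tC<I$. Lemma \ref{L:realize}, applied to $(b,tC)$, gives $s\in(1,t)$ with $(b,sC)\in\D$. Now \eqref{E:key} proves (b), with a limit determined by $(b_A,C_A)$. If $\phi$ is of Gaussian type then, for $(b',C')$ near $(b,C)$, the function $G_{b',sC'}(s\lambda)$ continues $F_{b',C'}$ to $\Omega$ and is jointly continuous. This proves (c).
\end{proof}

The first lemma turns boundedness into convergence.

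\begin{lemma}\label{L:sum}
Every point of $\D$ has an open neighborhood $U$ for which there is a continuous function $G_{b,C}(\lambda)$ on $U\times\Omega$, holomorphic in $\lambda$, such that for $(b,C)\in U$:
\begin{enumerate}
\item $M_n(b_n',C_n'/\lambda)\to G_{b,C}(\lambda)$ if $\lambda>1$ is real and $(b'_n,C'_n)\to(b,C)$;
\item if $\phi$ is continuous, then $G_{b,C}(\lambda)\to\phi(b)$ as $\lambda\to+\infty$;
\item if $\phi$ is of Gaussian type, then $G_{b,C}(\lambda)=F_{b,C}(\lambda)$ for large real $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $j\ge0$ and $s\ge0$ let
$$I_j(s)=\frac1{j!}\int_{|y|^2<2s}\phi(b+C^{1/2}y)\,\bigl(s-\tfrac12|y|^2\bigr)^j\,dy .$$
These functions are continuous in $(b,C,s)$, and $I_{j+1}'=I_j$. With $n=2j+k+2$ and $t=2s/n$, formula \eqref{E:Mn} gives $I_j(s)=\kappa_n^{-1}t^{k/2}M_n(b,tC)\,s^j/j!$. For $s\in[j,j+1]$ we have $t\to1$ uniformly as $j\to\infty$. So for a small enough neighborhood $U$ there is $j_0\ge1$ with
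\begin{equation}\label{E:Ij}
|I_j(s)|\le B\,s^j/j!\qquad\bigl(j\ge j_0,\ \ j\le s\le j+1,\ \ (b,C)\in U\bigr).
\end{equation}

Let $W\in C^{J+1}[0,\infty)$ have compact support, and put $W_j=(-1)^jW^{(j)}$. We integrate by parts once on $[0,\infty)$, once more on $[1,\infty)$, once more on $[2,\infty)$, and so on. The result is
\begin{equation}\label{E:stair}
\int_{\R^k}\phi(b+C^{1/2}y)\,W(\tfrac12|y|^2)\,dy
=\sum_{j=0}^{J-1}T_j(W)+\int_J^\infty I_JW_{J+1}\,ds,
\end{equation}
where
$$T_j(W)=\int_j^{j+1}I_jW_{j+1}\,ds-I_{j+1}(j+1)\,W_{j+1}(j+1).$$
Each $T_j$ involves only values of the kind controlled by \eqref{E:Ij}. Define
$$G_{b,C}(\lambda)=\Bigl(\frac\lambda{2\pi}\Bigr)^{k/2}\sum_{j=0}^\infty T_j(e^{-\lambda s}).$$
Since $s^j/j!\le e^s$, \eqref{E:Ij} gives $|T_j(e^{-\lambda s})|\le B|\lambda|\,|\lambda e^{1-\lambda}|^j$ for $j\ge j_0$ and $\re\lambda>0$. Hence $G$ is continuous on $U\times\Omega$ and holomorphic in $\lambda$.

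To prove (1), take $W(s)=(1-s/R)_+^\alpha$ with $R=n/(2\lambda)$ and $\alpha=(n-k-2)/2$, and let $J=\lceil R\rceil$. Fix $\theta\in(1,\lambda)$. For large $n$ we have $J+1<\alpha$ and $\alpha/R\ge\theta$. The last integral in \eqref{E:stair} vanishes, so
\begin{equation}\label{E:finite}
M_n(b_n',C_n'/\lambda)=\kappa_n\lambda^{k/2}\sum_{j<J}T_j(W),
\end{equation}
with the $I_j$ formed from $(b_n',C_n')$. For fixed $j$, $W_j(s)\to\lambda^je^{-\lambda s}$ locally uniformly, so $T_j(W)$ tends to the $j$th term of the series for $G_{b,C}(\lambda)$. The functions $W_0,\ldots,W_{J+1}$ are nonnegative. Thus in Taylor's formula for $W(s-s/\theta)$ about $s$, all terms and the remainder are nonnegative, and keeping a single term gives
$$\frac{s^j}{j!}W_j(s)\le\theta^j\,W(s-s/\theta)\le\theta^je^{-(\theta-1)s}\qquad(j\le J).$$
With \eqref{E:Ij} this yields $|T_j(W)|\le B(\theta e^{1-\theta})^j$ for $j_0\le j<J$, uniformly in $n$. As $\theta e^{1-\theta}<1$, we may pass to the limit term by term in \eqref{E:finite}.

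For (2), the terms with $j\ge1$ add up to $O(\lambda^2e^{-\lambda})$ as $\lambda\to+\infty$, while
$$T_0(e^{-\lambda s})=\int_{|y|^2<2}\phi(b+C^{1/2}y)\,e^{-\lambda|y|^2/2}\,dy+O(\lambda e^{-\lambda}).$$
After multiplication by $(\lambda/2\pi)^{k/2}$ the total tends to $\phi(b)$.

For (3), choose $c\ge1$ with $\int|\phi(b+C^{1/2}y)|e^{-c|y|^2/2}dy<\infty$. From $u^j/j!\le e^{cu}$, $u\ge0$, we get $|I_j(s)|\le Be^{cs}$ for all $j$ and $s$. So \eqref{E:stair} is valid for $W=e^{-\lambda s}$ when $\lambda>c$. Its last term is $O((\lambda e^{c-\lambda})^J)$, which tends to $0$ as $J\to\infty$ if $\lambda$ is large.
\end{proof}

\begin{lemma}\label{L:saddle}
If $\phi$ is of Gaussian type and continuable at $(b_0,C_0)$, then $(b_0,C_0/\lambda)\in\D$ for every real $\lambda>1$.
\end{lemma}

\begin{proof}
Let $(b,C)$ range over a small compact neighborhood of $(b_0,C_0)$. Choose $R>1$ so large that \eqref{E:F} converges absolutely, with $|F_{b,C}(\zeta)|\le B|\zeta|^{k/2}$, for $\re\zeta\ge R$. For $\alpha>0$ and real $u$,
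$$\frac{u_+^\alpha}{\Gamma(\alpha+1)}=\frac1{2\pi i}\int_{\re\zeta=R}e^{\zeta u}\zeta^{-\alpha-1}\,d\zeta .$$
Insert this in \eqref{E:Mn}, with $u=(n-|y|^2)/2$ and $\alpha=(n-k-2)/2$. Fubini's theorem and \eqref{E:scale} give
\begin{equation}\label{E:contour}
M_n(b,C/\lambda)=\frac{K_n}{2\pi i}\int_{\re\zeta=R}e^{\frac n2(\zeta-1-\log\zeta)}\,F_{b,C}(\lambda\zeta)\,d\zeta,
\end{equation}
where $K_n=\Gamma(n/2)(2/n)^{n/2-1}e^{n/2}=O(\sqrt n)$ by Stirling's formula.

For $\delta>0$ let
$$h(x)=\bigl[e^{2(x-1)}(1+\delta(x-1)^2)-x^2\bigr]^{1/2},\qquad1\le x\le R.$$
The bracket has a double zero at $x=1$ and is positive for $x>1$, so $h'$ is bounded. By \eqref{E:dilate}, $\lambda^{-1}\Omega$ is an open set containing $\overline\Omega$. So for small $\delta$ it contains the compact set $\{x+iy:1\le x\le R,\ |y|\le h(x)\}$. By Cauchy's theorem we may replace the part $|\im\zeta|\le h(R)$ of the line in \eqref{E:contour} by the two arcs $\zeta=x\pm ih(x)$.

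On these arcs $F_{b,C}(\lambda\zeta)$ is uniformly bounded and $|e^{\zeta-1}/\zeta|^2=(1+\delta(x-1)^2)^{-1}$. Their contribution to the integral is at most
$$B\int_1^R(1+\delta(x-1)^2)^{-n/4}\,dx=O(n^{-1/2}).$$
On the two remaining half-lines, $|e^{\zeta-1}/\zeta|=e^{R-1}/|\zeta|\le\rho$ for some $\rho<1$, so the integrand is at most $B\rho^{n/2}|\zeta|^{-3/2}$ in modulus. Hence \eqref{E:contour} is uniformly bounded.
\end{proof}

The last lemma exploits the fact that the truncations $A_N$ may approach $A$ arbitrarily slowly. A single subspace can then be made to pass through a whole sequence of bad parameters.

\begin{lemma}\label{L:realize}
Assume condition \emph{(a)} of Theorem \ref{T:main}, and let $b\in\R^k$ and $0<C<I$. Then $(b,(1-s)C)\in\D$ for all sufficiently small $s>0$.
\end{lemma}

\begin{proof}
Let $H(b,C,d)$ be the symmetric matrix of the quadratic form
$$(x,x_0)\mapsto\la C^{-1}(x-x_0b),x-x_0b\ra+d\,x_0^2-|x|^2$$
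on $\R^k\times\R$. Since $C<I$, we can fix $d$ so large that $H_\infty=H(b,C,d)$ is positive definite. The matrix $H(b,(1-s)C,d+s)$ is strictly increasing in $s\in[0,1)$.

Suppose that $(b,(1-s_j)C)\notin\D$ for a sequence $s_j$ in $(0,1)$ decreasing strictly to $0$. Each $M_n$ is continuous, so there are $n_j$ as large as we please and $(\tilde b_j,C_j')$ as close as we please to $(b,(1-s_j)C)$ with
$$|M_{n_j}(\tilde b_j,C_j')|>j .$$
Put
$$N_j=n_j+k+1,\quad d_j=d+s_j,\quad \tilde C_j=\frac{n_j}{N_j-d_j}\,C_j',\quad H_j=H(\tilde b_j,\tilde C_j,d_j).$$
Then $H_j$ is as close as we please to $H(b,(1-s_j)C,d+s_j)$. We can therefore arrange that $H_1>H_2>\cdots$ and $H_j\to H_\infty$, and also that $N_j>N_{j-1}+k$, where $N_0=k$.

Let $D_1=H_1^{-1/2}$ and $D_j=(H_j^{-1}-H_{j-1}^{-1})^{1/2}$ for $j\ge2$. For $\xi\in l^2$ write $\xi^{[j]}=(\xi_{N_j-k},\ldots,\xi_{N_j})\in\R^{k+1}$, and define
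$$A=\Bigl\{\xi\in l^2:\ \sum_{j\ge1}D_j\,\xi^{[j]}=(P\xi,1)\Bigr\}.$$
The sum is a bounded operator because $\sum D_j^2=H_\infty^{-1}$. As $D_1$ is invertible, $A$ is transversal and has codimension $k+1$. Since $\sum_{i\le j}D_i^2=H_j^{-1}$, least squares gives
$$q_{N_j}(x)=|x|^2+\la H_j(x,1),(x,1)\ra=d_j+\la\tilde C_j^{-1}(x-\tilde b_j),x-\tilde b_j\ra .$$
By \eqref{E:qN} and \eqref{E:disint}, $\M_{N_j}^A\phi=M_{n_j}(\tilde b_j,C_j')$, which is unbounded. But $C_A=\lim\tilde C_j=C$, so $A$ is oblique. This contradicts (a).
\end{proof}

\begin{corollary}\label{C:chirp}
Let $a>1$, $\nu\in\R$ and $\phi(x)=e^{a|x|^2/2}\cos(\nu|x|^2/2)$. If $a^2+\nu^2>e^{2(a-1)}$, then $\M_N^A\phi$ converges for every transversal $A$. If $a^2+\nu^2<e^{2(a-1)}$, then $\M_N^A\phi$ is unbounded for some oblique $A$ of codimension $k+1$.
\end{corollary}

\begin{proof}
Put $c=a+i\nu$. Let $\sigma_j$ be the eigenvalues of $C$, and $\beta_j$ the coordinates of $b$ in a corresponding orthonormal eigenbasis. Then $F_{b,C}(\lambda)$ is the average of
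$$\prod_{j=1}^k\Bigl(1-\frac{c\sigma_j}\lambda\Bigr)^{-1/2}\exp\frac{c\beta_j^2}{2(1-c\sigma_j/\lambda)}$$
and the same expression with $\bar c$ in place of $c$. The displayed function is holomorphic off the segment $[0,\|C\|c]$.

In the first case $c\notin\overline\Omega$, so $t^2c\notin\overline\Omega$ for some $t>1$. By \eqref{E:dilate} the segments $[0,t^2c]$ and $[0,t^2\bar c]$ miss $\overline\Omega$. Thus $\phi$ is continuable wherever $C<t^2I$, in particular at $(b_A,tC_A)$, and Theorem \ref{T:main}(i) applies.

In the second case $\sigma c\in\Omega$ for some $\sigma\in(0,1)$. Any continuation of $F_{0,\sigma I}$ is given by the formula above on the connected set $\Omega\cap\{\re\lambda>\sigma a\}$, and so is unbounded near $\sigma c$. Hence (c) fails, and with it (a).
\end{proof}

\section{Uniqueness Results}

We now ask what the limits, when they exist, say about $\phi$.

\subsection{Functions with Vanishing Limits}

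\begin{theorem}\label{T:null}
Let $f:\R^k\to\R$ be continuous and let $R,\varepsilon>0$. There is an entire function $\phi$, real on $\R^k$, such that:
\begin{enumerate}
\item $|\phi(x)-f(x)|<\varepsilon$ for $x\in\R^k$ with $|x|\le R$;
\item $|\phi(x)|\le B_\delta\,e^{|x|^2/2+\delta|x|}$ on $\R^k$ for every $\delta>0$;
\item $\M_N^A\phi\to0$ for every closed affine subspace $A$ of finite codimension with $V\cap\R^k\ne\{0\}$, and in particular whenever the codimension is less than $k$.
\end{enumerate}
\end{theorem}

By (2), $\phi$ lies in $L^p(\mu_A)$ for all $p<1$ and all transversal $A$. For oblique $A$ it lies in $L^p(\mu_A)$ for some $p>1$. Its means therefore converge for \emph{every} transversal $A$.

For $\zeta,x\in\C^k$, with the dot denoting the bilinear product, let
$$E_\zeta(x)=\exp\bigl(\tfrac12x\cdot x+i\zeta\cdot x\bigr).$$
Given $L\ge1$ and a unit vector $v\in\R^k$, an \emph{$(L,v)$-slice} is a set
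$$S=S^{N-1}(\sqrt N)\cap(z'+V'),\qquad N\ge k,$$
where $V'\subset\R^N$ is a linear subspace of codimension at most $L$ containing $v$, and $z'\in\R^N$ is orthogonal to $V'$ with $|z'|\le L$ and $|z'|<\sqrt N$. We write $\M_S\psi$ for the mean of $\psi\circ P$ over $S$.

\begin{proof}[Proof of Theorem \ref{T:null}]
Let $\omega(s)=(1,s,\ldots,s^{k-1})$. Let $\mathcal S_j$ be the family of all $(j,v)$-slices, in all dimensions $N$, for unit vectors $v$ satisfying
$$|\omega(s)\cdot v|\ge s^k\qquad\text{for }0<s\le1/j .$$
These families increase with $j$. For any unit vector $v$, $\omega(s)\cdot v$ is a nonzero polynomial of degree less than $k$, so the inequality holds for small $s$. Hence, if $V\cap\R^k\neq\{0\}$, a single $\mathcal S_j$ contains $A_N\cap S^{N-1}(\sqrt N)$ for all large $N$.

For entire $\psi$ let $\|\psi\|_j\in[0,\infty]$ be the largest of
$$\sup_{x\in\C^k,\ |x|\le j}|\psi(x)|,\qquad\sup_{x\in\R^k}|\psi(x)|e^{-|x|^2/2-|x|/j},\qquad\sup_{S\in\mathcal S_j}|\M_S\psi| .$$
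This also increases with $j$. For $\eta\in\R^k$ let $\mathcal E(\eta)$ be the space of polynomial multiples of $E_\eta$. It is spanned by the derivatives $\partial^\beta E_\eta=(ix)^\beta E_\eta$ with respect to the frequency.

We claim that every element of $\mathcal E(\omega(1/j))$ can be approximated in $\|\cdot\|_j$ by elements of $\mathcal E(\omega(1/(j+1)))$. Let $\Gamma_j$ be the arc $\omega([1/(j+1),1/j])$. Apply Lemma \ref{L:osc} below with $L=j$ and $\delta=\frac12(j+1)^{-k}$. It gives $\varrho>0$ such that, for all $\zeta$ in the closed polydiscs of radius $2\varrho$ centered on $\Gamma_j$,
\begin{equation}\label{E:polydisc}
|\M_SE_\zeta|\le Be^{-cN^{1/3}}\qquad\text{for all }S\in\mathcal S_j .
\end{equation}
Shrink $\varrho$ so that $|\im\zeta|\le1/j$ on these polydiscs. Then $\|E_\zeta\|_j\le B$ there. Each of the linear functionals defining $\|\cdot\|_j$ sends $E_\zeta$ to an entire function of $\zeta$, so Cauchy's inequalities give
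$$\|\partial^\beta E_\eta\|_j\le B\,\beta!\,(2\varrho)^{-|\beta|}\qquad(\eta\in\Gamma_j).$$
If $\eta,\eta'\in\Gamma_j$ and $|\eta-\eta'|\le\varrho$, the Taylor series
$$\partial^\beta E_\eta=\sum_{\beta'}\frac{(\eta-\eta')^{\beta'}}{\beta'!}\,\partial^{\beta+\beta'}E_{\eta'}$$
therefore converges in $\|\cdot\|_j$. So $\mathcal E(\eta)$ lies in the closure of $\mathcal E(\eta')$. Finitely many such steps along $\Gamma_j$ prove the claim.

Choose an integer $j_1\ge R$ with $2^{-j_1}<\varepsilon/2$. By the Weierstrass theorem there is $\phi_{j_1}\in\mathcal E(\omega(1/j_1))$ within $\varepsilon/2$ of $f$ on the real ball of radius $R$. For $j\ge j_1$ choose successively
$$\phi_{j+1}\in\mathcal E\bigl(\omega(1/(j+1))\bigr),\qquad\|\phi_{j+1}-\phi_j\|_j\le2^{-j-1}.$$
The $\phi_j$ converge locally uniformly on $\C^k$ to an entire function $\phi$, and $\|\phi-\phi_j\|_j\le2^{-j}$. This gives (1) and (2).

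Let $A$ be as in (3). For all large $j$, \eqref{E:polydisc} and Cauchy's inequalities show that $\M_N^A\phi_j\to0$ as $N\to\infty$. Hence $\limsup_N|\M_N^A\phi|\le2^{-j}$, and (3) follows. Finally, replace $\phi(x)$ by $\frac12(\phi(x)+\overline{\phi(\bar x)})$ to make it real on $\R^k$.
\end{proof}

\begin{lemma}\label{L:osc}
Given $L\ge1$ and $\delta>0$, there are $\epsilon,c,B>0$, depending only on $k,L,\delta$, such that
$$|\M_SE_\zeta|\le Be^{-cN^{1/3}}$$
for every $(L,v)$-slice $S\subset\R^N$ and every $\zeta\in\C^k$ with $|\re\zeta\cdot v|\ge\delta$ and $|\im\zeta|\le\epsilon$.
\end{lemma}

\begin{proof}
We take $\epsilon\le1$. Then $|\M_SE_\zeta|\le e^{N/2+\sqrt N}$, so we may assume that $N$ is large. Changing the sign of $v$ if necessary, we may also assume $\re\zeta\cdot v\ge\delta$.

Let $m$ be the codimension of $V'$, and put $r^2=N-|z'|^2$ and $\alpha=(N-m-k-2)/2$. Choose a $k$-dimensional subspace $X\subset V'$ containing $\Pi_{V'}\R^k$. Then $v\in X$, and $P$ vanishes on $V'\ominus X$. Projecting the sphere $S-z'$ onto $X$ gives
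$$\M_SE_\zeta=\kappa\int_{y\in X,\ |y|<r}E_\zeta\bigl(P(z'+y)\bigr)\Bigl(1-\frac{|y|^2}{r^2}\Bigr)^\alpha dy,$$
where $\kappa=\kappa_{N-m}((N-m)/r^2)^{k/2}$ is bounded. Write $y=tv+y'$ with $y'\perp v$, and put $x'=P(z'+y')$ and $\rho^2=r^2-|y'|^2$. Then $x'\perp v$ and $|x'|^2\le L^2+|y'|^2$. For fixed $y'$ the integral in $t$ is
$$\int_{-\rho}^{\rho}E_\zeta(x'+tv)\Bigl(\frac{\rho^2-t^2}{r^2}\Bigr)^\alpha dt .$$
With the principal branch, the integrand is holomorphic in the upper half-plane and continuous up to $[-\rho,\rho]$. We replace this interval by the other three sides of the rectangle above it of height $\tau=aN^{1/3}$, where $a>0$ will be chosen below. For $t=s+i\sigma$ in the rectangle, with $Y^2=s^2+|y'|^2\le r^2$,
\begin{equation}\label{E:Ebound}
|E_\zeta(x'+tv)|\le B\exp\bigl(\tfrac12(Y^2-\sigma^2)+\epsilon Y-\delta\sigma\bigr).
\end{equation}

On the vertical sides $|\rho^2-t^2|/r^2\le\tau(2r+\tau)/r^2=O(N^{-1/6})$. The $\alpha$th power of this decays faster than any exponential in $N$, so these sides contribute $O(e^{-N})$.

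On the top side put $u_1=Y^2/r^2$, $u_2=\tau^2/r^2$ and $u=u_1-u_2\in[-1,1]$. Then
$$\Bigl|\frac{\rho^2-t^2}{r^2}\Bigr|^2=(1-u)^2+\frac{4s^2\tau^2}{r^4}\le(1-u)^2+4u_1u_2 .$$
On $[-1,1]$ the function $e^{2u}(1-u)^2$ attains its maximum $1$ only at $u=0$, where its second derivative is negative. It is thus at most $1-c_0u^2$ for some $c_0>0$, and
$$e^{2u}\bigl[(1-u)^2+4u_1u_2\bigr]\le1-c_0(u_1-u_2)^2+4e^2u_1u_2\le\exp\bigl(-\tfrac12c_0u_1^2+B_0u_2^2\bigr)$$
with an absolute constant $B_0$. Raise this to the power $\alpha/2$. Since $r^2/2-\alpha$ is bounded, $e^{(Y^2-\tau^2)/2}\le Be^{\alpha u}$. So by \eqref{E:Ebound} the modulus of the integrand on the top side is at most
$$B\exp\Bigl(-c_1\frac{Y^4}N+\epsilon Y+B_1\frac{\tau^4}N-\delta\tau\Bigr)
\le B\exp\Bigl(\bigl(B_2\epsilon^{4/3}+B_1a^4-\delta a\bigr)N^{1/3}\Bigr),$$
where $c_1,B_1,B_2$ are positive absolute constants and we have maximized over $Y$. Choose $a$ with $B_1a^3=\delta/3$, and then $\epsilon$ with $B_2\epsilon^{4/3}\le\delta a/3$. The bound becomes $B\exp(-\delta aN^{1/3}/3)$. Integration over $s$ and $y'$ costs a factor $O(N^{k/2})$, and the lemma follows.
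\end{proof}

For hyperplanes alone there is an explicit example. If $k\ge2$, the means of
$$\phi(x)=x_2\cos(x_1)\,e^{|x|^2/2}$$
tend to $0$ for every closed affine hyperplane $A$ in $l^2$. Indeed, $V\cap\R^k$ has dimension at least $k-1$. If it contains a unit vector with $v_1\ne0$, we use Lemma \ref{L:osc} and Cauchy's inequality around $\zeta=(1,0,\ldots,0)$. Otherwise it contains the second coordinate vector, and the reflection $\xi_2\mapsto-\xi_2$ preserves every slice and changes the sign of $\phi$.

\subsection{The Exact Range of Uniqueness}

Neither the exponent nor the codimension in Theorem \ref{T:null} can be raised.

\begin{theorem}\label{T:unique}
Let $k,m\ge1$ and $0<p<\infty$. The following are equivalent:
\begin{itemize}
\item[(a)] the only continuous $\phi\in L^p(\gamma)$ with $\M_N^A\phi\to0$ for every transversal $A$ of codimension $m$ is $\phi=0$;
\item[(b)] $p\ge1$ or $m\ge k$.
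\end{itemize}
When $m\ge k$, statement \emph{(a)} holds without the assumption $\phi\in L^p(\gamma)$.
\end{theorem}

\begin{proof}
If $p<1$ and $m<k$, then (a) fails by Theorem \ref{T:null}. For the converse, let $\phi$ be continuous, with $\M_N^A\phi\to0$ for all transversal $A$ of codimension $m$.

Suppose first that $\phi\in L^1(\gamma)$. For $a\in\R^k$ and $w\in\R$, define $A$ by $\xi_{k+1}=a\cdot P\xi-w$ and $\xi_j=0$ for $k+1<j\le k+m$. Then $q_N(x)=|x|^2+(a\cdot x-w)^2$. By \eqref{E:disint2}, \eqref{E:PSbound} and dominated convergence,
$$\int\phi(x)\,e^{-|x|^2/2}e^{-(a\cdot x-w)^2/2}\,dx=0 .$$
Multiplying by $e^{iw}$ and integrating in $w$, we find that the Fourier transform of $\phi\,e^{-|x|^2/2}$ vanishes. So $\phi=0$.

Now suppose only that $m\ge k$. For $b\in\R^k$ and $0<C<I$, define $A(b,C)$ by
$$(\xi_{k+1},\ldots,\xi_{2k})=(C^{-1}-I)^{1/2}\bigl(P\xi-(I-C)^{-1}b\bigr),\qquad\xi_j=0\ \text{ for }2k<j\le k+m .$$
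Completing the square gives $q_N(x)=\la(I-C)^{-1}b,b\ra+\la C^{-1}(x-b),x-b\ra$. Hence
\begin{equation}\label{E:AbC}
\M_N^{A(b,C)}\phi=M_{N-m}\bigl(b,t_N(b,C)\,C\bigr),\qquad t_N(b,C)=\frac{N-\la(I-C)^{-1}b,b\ra}{N-m}.
\end{equation}
Take any closed ball in the set of these pairs $(b,C)$. On it $t_N\to1$ uniformly, and for large $N$ the means in \eqref{E:AbC} are continuous functions tending pointwise to $0$. By Baire's theorem they are uniformly bounded on some nonempty open subset $U$ of the ball.

We claim that $U\subset\D$. Each point of $U$ has a neighborhood $U'$ such that, for some $\epsilon>0$, $(b,sC)\in U$ whenever $(b,C)\in U'$ and $|s-1|\le\epsilon$. For $N$ large, uniformly over $U'$, the intermediate value theorem gives such an $s$ with $s\,t_N(b,sC)=1$. Then $M_{N-m}(b,C)=\M_N^{A(b,sC)}\phi$ is uniformly bounded on $U'$. The finitely many remaining $M_n$ are continuous, so the claim holds.

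Let $(b,C)\in U$ and $\lambda>1$. By Lemma \ref{L:sum}(1) and \eqref{E:AbC},
$$G_{b,C}(\lambda)=\lim_{N\to\infty}\M_N^{A(b,C/\lambda)}\phi=0,$$
so $\phi(b)=0$ by Lemma \ref{L:sum}(2). Since the ball was arbitrary, $\phi$ vanishes on a dense set, and hence everywhere.
\end{proof}

\subsection{An Example in Weak $L^1$}\label{ss:example}

We close with an example in which the Gaussian integral exists as a principal value and the means converge, but to a different number. Let $k=2$ and $h\ge0$. Choose $d_j\ge0$ with $\sum_{j=3}^Nd_j^2=(1+2hN^{-1/2})^{-1}$ for all $N\ge3$, and let $A$ be the hyperplane $\xi_1=\sum_{j\ge3}d_j\xi_j$. In the variable $y=(\sqrt2\,x_1,x_2)$,
$$q_N=|y|^2+hN^{-1/2}y_1^2,$$
so $\mu_A$ is the standard Gaussian measure in $y$, whatever the value of $h$. Take
$$\phi=e^{|y|^2/2}\,\frac{y_2^2-y_1^2}{(1+|y|^2)^2}.$$
Since $|\phi|\le e^{|y|^2/2}$, we have $\mu_A(|\phi|>T)\le1/T$. Interchanging $y_1$ and $y_2$ changes the sign of $\phi$. So its $\mu_A$-integrals over the sets $\{|y|\le T\}$ and $\{|\phi|\le T\}$ all vanish, and $F_{b_A,C_A}$ is identically $0$.

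Write \eqref{E:disint2} in the variable $y$, symmetrize under the same interchange, and substitute $y=N^{1/4}Y$. With constants $c_N'\to1/(2\pi)$, we obtain
$$\M_N^A\phi=\frac{c_N'}2\int_{\R^2}\frac{Y_2^2-Y_1^2}{(N^{-1/2}+|Y|^2)^2}\,\bigl[g_{N,1}(Y)-g_{N,2}(Y)\bigr]\,dY,$$
where
$$g_{N,i}(Y)=e^{\sqrt N|Y|^2/2}\Bigl(1-\frac{|Y|^2}{\sqrt N}-\frac{hY_i^2}N\Bigr)_+^{\frac{N-5}2}\longrightarrow e^{-hY_i^2/2-|Y|^4/4}.$$
The mean value theorem and the inequality $(1-u)e^u\le e^{-u^2/2}$, $0\le u\le1$, give $|g_{N,1}-g_{N,2}|\le B|Y|^2e^{-|Y|^4/8}$ for $N\ge14$. By dominated convergence,
$$\lim_{N\to\infty}\M_N^A\phi=\frac1{4\pi}\int_{\R^2}\frac{Y_2^2-Y_1^2}{|Y|^4}\bigl(e^{-hY_1^2/2}-e^{-hY_2^2/2}\bigr)e^{-|Y|^4/4}\,dY .$$
This is $0$ for $h=0$ and strictly positive for $h>0$. The limit thus depends on the tail of the normal vector of $A$, which $\mu_A$ does not see. Consequently Theorem \ref{T:PS} cannot be extended to weak $L^1$ under any interpretation of $\int\phi\,d\mu_A$ that depends only on $\phi$ and $\mu_A$.

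\end{document}
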